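# A Sharp "Law of One Price" in Random Assignment Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study assignment games with $n$ firms and $m=n+k\ge n$ workers. Joint productivities are i.i.d. on $[0,1]$, with a density $g$ that is continuous and positive at $1$. For every sequence $k=k(n)$, we show that the largest profit gap and the largest salary gap over the whole core are both asymptotic in probability to $\log\frac{nm}{k+1}\big/(g(1)m)$, and we find the exponent of their upper tails. If $g$ is also Hölder at $1$ with exponent above $1/2$, we obtain the limit distribution of each gap, both for fixed $k$ and for $k\to\infty$. In a balanced market, $g(1)n$ times either gap, minus $2\log n+\log\log n$, then converges in law to a sum of two independent Gumbel variables. We also give two results on balanced markets with other productivity distributions.

## 1 Introduction

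How unequal can pay be when workers differ only in how well they happen to fit each firm? Hassidim and Romm (2014) asked this question in the assignment game of Shapley and Shubik (1971), with i.i.d. bounded productivities. They proved that, with probability $1-O(1/n)$, no core allocation separates two agents on the same side by more than $O(\log^2 n/n)$. They expected the true order to be $\log n/n$.

This paper determines the dispersion itself. We maximize over all core allocations, treat both sides of the market, and allow any imbalance. When the density is continuous and positive at the top of its support, we find the leading constant and the probability of exceeding it. Under a Hölder condition, which the uniform distribution satisfies, we find the second-order term and the limit distribution.

The second-order term cannot be seen at a typical extreme point of the core. In a balanced market with uniform productivities, profits in the firm-optimal allocation are spread over $(2\log n+O_P(1))/n$. Other core allocations reach $(2\log n+\log\log n+O_P(1))/n$. The reason is that a firm can be pushed down to what its second-best partner offers, and the shortfall of a second-best partner has tail $(1+x)e^{-x}$ rather than $e^{-x}$.

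The proof attaches to each firm the core allocation that is worst for it relative to the others. The law of each of these $n$ allocations can be computed, but they are strongly dependent. The main work is to show that their extremes split into one random term common to the market and a Poisson process of terms specific to firms.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states and proves the main theorem, and Section 5 applies it. Section 6 considers other distributions, and Section 7 lists open questions.

## 2 Related Work

Our starting point is Theorem 1 of Hassidim and Romm (2014). As we recall it, their later version (Hassidim and Romm, 2015) reaches the order $\log n/n$. Frieze and Sorkin (2007) bound the dual variables of the uniform square assignment problem to the same order. We therefore regard that order as known. Kanoria, Saban and Sethuraman (2014) study the size of the core in a different model, with finitely many types.

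The closest results concern a single dual solution. Aldous (2001) identified the logistic law that governs the random assignment problem locally. For uniform square matrices, Mordant (2026) selects one dual vector by a random root. He shows that its ordered gaps are close in total variation to independent exponentials. D'Ambrosio (2026, Section 5.2) obtains this gap law exactly for exponential costs with one spare column, together with the law of the tree of tight entries. These results give the spread of the selected vector, and D'Ambrosio's yields our salary formula for $k=1$ and exponential costs. Claim 5 below extends the gap law to every imbalance. Our main addition is the passage from one dual vector to the maximum over the whole core, which in balanced markets is larger in the second-order term.

Several of our tools have precedents. Extreme core payoffs are marginal contributions (Leonard, 1983). The tree in Claim 2 comes from the tropical Cramer rule (Richter-Gebert, Sturmfels and Theobald, 2005; see also Caracciolo, Sicuro and Sportiello, 2026). The counting in that claim follows the degree-vector bijections of Postnikov (2009), and the exchangeability argument is in the spirit of Tukey (1947). Xu (2026) expresses expected matching costs through Dirichlet masses. We use Claim 2 only as a tool and claim no novelty for it. The sums of exponentials in Claim 5 also arise in first-passage percolation on the complete graph (Janson, 1999).

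## 3 Model and Notation

A market $M$ has $n$ firms and $m=n+k$ workers, where $k=k(n)\ge0$. The productivities $\alpha_{ij}$ are i.i.d. with distribution function $G$ on $[0,1]$. Except in Section 6, $G$ has a density $g$ that is continuous at $1$, with $g(1)>0$.

The optimal matching $\mu$ is almost surely unique, and it matches every firm. By Shapley and Shubik (1971), the core consists of the nonnegative profits $u$ and salaries $v$ that satisfy $u_i+v_j\ge\alpha_{ij}$ and sum to the surplus of $\mu$. We study
$$D_F=\max_{\text{core}}\max_{i,i'}|u_i-u_{i'}|,\qquad D_W=\max_{\text{core}}\max_{j,j'}|v_j-v_{j'}|.$$

Put
$$\ell=\log\frac m{k+1},\qquad \Lambda=\log n+\ell\in[\log n,\,2\log n].$$
The letter $E$, with or without an index, denotes an $\mathrm{Exp}(1)$ variable. We write $\Gamma_r$ for the $r$-th partial sum of independent such variables.

In the proofs we multiply all payoffs, including $D_F$ and $D_W$, by $g(1)$. We work with the costs $c_{ij}=g(1)(1-\alpha_{ij})$ and with $a_i=g(1)(1-u_i)$. The hazard rate of $c_{ij}$ tends to $1$ at $0$. A *core point* is an optimal solution of
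$$\max\ \sum_i a_i-\sum_j v_j\quad\text{subject to}\quad a_i-v_j\le c_{ij},\quad\text{and } v\ge0\text{ if }k\ge1 .$$
The omitted sign constraints do not affect $D_F$ or $D_W$. If $k\ge1$, some salary is zero, and this forces $u\ge0$. If $k=0$, we can shift any solution so that its lowest salary is zero.

Let $C(M)$ be the least cost of matching all firms, which is also the value of this program. We write $M-i$ and $M+r$ for markets with an agent removed or added. Unemployment is treated as an option $0$, with $c_{0j}=a_0=0$ and $M-0=M$. Define
$$\Delta(i,l)=\max_{\text{core}}(a_i-a_l),\qquad \Delta_i=\max_{\text{firms }l}\Delta(i,l),\qquad Y_r(v)=\min_j(c_{rj}+v_j).$$
Thus $D_F=\max_i\Delta_i$. A *fresh* agent has independent costs with the same law as the others.

## 4 A sharp law of one price

**Theorem 1.** *Suppose that $g$ is continuous at $1$ and $g(1)>0$.*

1. *Let $k(n)\ge0$ be arbitrary and let $D\in\{D_F,D_W\}$. Then $g(1)mD/\Lambda\to1$ in probability, and for every fixed $b>0$,*
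$$\mathbb P\big(g(1)mD>\Lambda+b\log n\big)=n^{-b+o(1)}.$$

*Suppose in addition that $|g(1-x)-g(1)|=O(x^\beta)$ for some $\beta>1/2$. Below, $E$ is independent of the gamma variables.*

2. *If $k$ is fixed, then*
$$g(1)mD_F-\log(nm)-\log\log n\ \Rightarrow\ -\log(E\,\Gamma_{k+1}).$$
*For $k=0$ the same holds for $D_W$. For fixed $k\ge1$,*
$$g(1)mD_W-\log(nm)\ \Rightarrow\ -\log(E\,\Gamma_k).$$

3. *If $k\to\infty$, then*
$$g(1)mD_F-\Lambda-\log\log n\Rightarrow-\log E,\qquad g(1)mD_W-\Lambda\Rightarrow-\log E .$$

We begin with a general choice problem. There are $d$ options and $N\ge d-1$ choosers. The choosers have i.i.d. cost vectors in $\mathbb R^d$, and the difference of any two coordinates is atomless. At prices $p$, a chooser with costs $x$ *demands* the options that minimize $x_l+p_l$. The *share* $Q_l(p)$ is the probability that a fresh chooser demands $l$. Almost surely, the bipartite demand graph is a forest at every $p$, since a cycle would make a sum of independent atomless variables vanish.

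Let $\kappa\in\mathbb Z_{\ge0}^d$ have sum $N-d+1$. Call $p$ a *$\kappa$-price* if:

- $d-1$ choosers demand two options each, and these pairs form a spanning tree on the options;
- for each $l$, exactly $\kappa_l$ of the other choosers demand only $l$.

**Claim 2.** *A $\kappa$-price exists almost surely. It satisfies $p_l=\Phi_l+\mathrm{const}$, where $\Phi_l$ is the least cost of assigning the choosers with loads $\kappa+\mathbf 1-e_l$. Its share vector has the Dirichlet law with parameters $\kappa+\mathbf1$.*

*Proof.* Given a $\kappa$-price, orient its tree away from $l$ and assign each tied chooser to the head of its edge. The loads are $\kappa+\mathbf1-e_l$. Everyone receives a demanded option, so the assignment is optimal for these loads. Subtracting total payments gives $\Phi_l=p_l+\mathrm{const}$. In particular, $p$ is unique up to a constant.

For existence, first let $N=d-1$ and put $p=\Phi$. For a chooser with costs $x$, the number $\min_l(x_l+\Phi_l)$ is the optimal cost of filling all $d$ options when this chooser is duplicated. Swapping the two copies shows that the minimum is attained twice. The forest property now forces a spanning tree with exactly two demands per chooser.

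For general $N$, each set of $d-1$ choosers therefore determines a price, at which all the others have a single demand. This is a $\kappa$-price for some $\kappa$. By uniqueness, different sets give different $\kappa$. There are $\binom N{d-1}$ sets and equally many vectors $\kappa$, so the map is a bijection.

Let $Q$ be the shares determined by the first $d-1$ choosers. By exchangeability, the vector $\kappa$ attached to this set is uniform. Hence
$$\mathbb E\Big[\tbinom{N-d+1}{\kappa}\prod_lQ_l^{\kappa_l}\Big]=\tbinom N{d-1}^{-1}\qquad\text{for all }N\text{ and }\kappa.$$
These are the moments of the uniform law on the simplex. The shares at the $\kappa$-price have the law of $Q$ conditioned on the type being $\kappa$. This conditioning multiplies the density by a constant times $\prod_l Q_l^{\kappa_l}$. ∎

The existence proof and the formula for $p$ use only the forest property. They remain valid if one chooser has infinite cost for all but two options.

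Now let $\mathcal M$ have $n$ firms and $n+k-1$ workers, with $k\ge0$. Let the workers choose among the firms and, if $k\ge1$, option $0$. Take $\kappa=(k-1)e_0$ if $k\ge1$, and $\kappa=0$ otherwise. We call $a(\mathcal M)=-p$ the *firm prices* of $\mathcal M$, normalized by $a_0=0$ when option $0$ is present. By Claim 2,
$$a_l(\mathcal M)=\mathrm{const}-C(\mathcal M-l),\qquad Q\sim\mathrm{Dirichlet}(k,1,\dots,1),\tag{1}$$
where the first Dirichlet coordinate is absent if $k=0$.

**Claim 3.**

(a) *The vector $a(M)$ gives the firm-optimal core allocation.*

(b) *For each firm $i$, the vector $a(M-\mu(i))$ gives a core point that attains $\Delta(i,l)$ for all its options $l$ at once. The law of its shares has density $mQ_i$ with respect to the law in (1).*

(c) *If $k\ge1$, the worker-optimal salaries are $v_j^{\max}=C(M-j)-C(M)$. When firms choose among workers at these salaries, the shares are distributed as the normalization of $(\min(E_j,E_{(n+1)}))_{j\le m}$. Here $E_1,\dots,E_m$ are independent and $E_{(n+1)}$ is the $(n+1)$-th smallest.*

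*Proof.* (a) Put $v_j=\max_l(a_l-c_{lj})$ and orient the tree away from $0$. This gives a tight matching in which the unemployed earn zero, so $(a,v)$ is a core point. By weak duality in $M-i$, every core allocation has $a_i'\ge C(M)-C(M-i)=a_i$.

(b) Let $j=\mu(i)$. The minimum in $C(M)=\min_l\,[c_{lj}+C(M-j-l)]$ is attained at $l=i$. By (1), worker $j$ therefore demands $i$ at $a(M-j)$. So this vector is the $(\kappa+e_i)$-price for all $m$ workers, which gives the law of its shares. Orienting the tree away from $i$ shows, as in (a), that it gives a core point. For any core point $(a',v')$, weak duality gives
$$C(M-j-l)\ge C(M)-a'_l+v'_j,$$
with equality for $l=i$. Hence $a_i'-a_l'\le C(M-j-l)-C(M-j-i)=a_i-a_l$.

(c) Merge a set $U$ of $k$ workers into one option, with cost $\min_{j\in U}c_{ij}$. Let the $n$ firms choose among the resulting $n+1$ options, and let $v$ be the $0$-price with $v_U=0$.

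Suppose that $v\ge0$. Orienting the tree away from $U$ shows that $v$ is a core salary vector and that $U$ is the unemployed set. Orienting it away from $j\notin U$ gives $v_j=C(M-j)-C(M)$. By weak duality, no core salary of $j$ is higher.

By symmetry, a cheaper worker has at least as large a share. So, up to a null set, $v\ge0$ means that $Q_j\le Q_U/k$ for all $j\notin U$. The merged shares are proportional to independent exponentials $(E_U,(E_j)_{j\notin U})$, and $E_U/k$ has the law of the minimum of $k$ independent exponentials. The event thus has probability $1/\binom mk$, and the conditional law of the shares is the stated one, given that $U$ holds the $k$ largest $E_j$. These events are disjoint for different $U$, so they exhaust the probability space. ∎

Next we recover prices from shares. Let the options $l\ne0$ have i.i.d. nonnegative costs with hazard rate $h\in[1-\varepsilon,1+\varepsilon]$, where $\varepsilon\le1/2$. If option $0$ is absent, set $p_0=\infty$ and $Q_0=0$. Assume that all options have positive shares, and put
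$$A(x)=Q_0+\sum_{l\ne0}\min(Q_l,x),\qquad Q_{\max}=\max_{l\ne0}Q_l .$$

**Claim 4.** *For $l\ne0$ and any option $l'$,*
$$p_{l'}-p_l=(1+O(\varepsilon))\int_{Q_{l'}}^{Q_l}\frac{dx}{A(x)}+O(\varepsilon Q_{\max}),\tag{2}$$
*where the lower limit is read as $0$ if $l'=0$.*

*Proof.* Let $S(y)$ be the probability that $c_l+p_l>y$ for all $l\neq0$, and let $\psi(y)=\int_y^{p_0}S$. Then
$$Q_l=\int_{p_l}^{p_0}h(z-p_l)S(z)\,dz=(1+O(\varepsilon))\psi(p_l).$$
For $y\le p_0$,
$$-\psi'(y)=S(y)=Q_0+\sum_{l\ne0}\int_{\max(y,p_l)}^{p_0}h(z-p_l)S(z)\,dz=(1+O(\varepsilon))A(\psi(y)).$$
Separating variables gives (2) with limits $\psi(p_{l'})$ and $\psi(p_l)$. Since $A$ is concave and $A(Q_{\max})=1$, we have $x/A(x)\le\max(x,Q_{\max})$. Replacing the limits by the shares therefore costs $O(\varepsilon Q_{\max})$. ∎

We call the integral in (2) the *ideal* price difference. It is exact for exponential costs. To describe its law, let $\xi_1,\dots,\xi_{m-1}$ be independent $\mathrm{Exp}(1)$ variables, and define $\theta_1,\dots,\theta_m$ up to a constant by
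$$\theta_{r+1}-\theta_r=\frac{\xi_r}{r(m-r)},\qquad\text{so that}\qquad m(\theta_{r'}-\theta_r)=\sum_{q=r}^{r'-1}\frac{\xi_q}{q}+\sum_{q=r}^{r'-1}\frac{\xi_q}{m-q}.\tag{3}$$

**Claim 5.**

(a) *The ordered ideal firm prices in (1) are distributed as $(\theta_{k+t}-\theta_k)_{t\le n}$ if $k\ge1$, and as $(\theta_t)_{t\le n}$ up to a shift if $k=0$. The ranks of the firms are uniform and independent of these values.*

(b) *If $k\ge1$, the ordered ideal worker-optimal salaries of the employed are distributed as $(\theta_{k+t}-\theta_k)_{t\le n}$.*

*Proof.* The ideal differences do not change when all shares are multiplied by a constant. We also use the standard fact that the variables $r\log(\Gamma_{r+1}/\Gamma_r)$ are independent $\mathrm{Exp}(1)$.

(a) Represent the shares as $(\Gamma_k,E_1,\dots,E_n)$. The normalized spacings $(n-t+1)(E_{(t)}-E_{(t-1)})$ are independent $\mathrm{Exp}(1)$. So $A(E_{(t)})=\Gamma_{k+t}$, and $A$ has slope $n-t$ on the next interval. The corresponding gap is $\log(\Gamma_{r+1}/\Gamma_r)/(m-r)$, where $r=k+t$.

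(b) Use Claim 3(c). Now $A(E_{(t)})=\Gamma_t$ for $t\le n+1$, and the next slope is $m-t$. The $t$-th gap from the highest salary is therefore exponential with rate $t(m-t)$, and the gaps are independent. Put $r=m-t$. ∎

The coefficients of the $\xi_q$ in (3) are at most $m/(m-1)$, and the sum of their squares is bounded. Hence the variance of $m(\theta_{r'}-\theta_r)$ is bounded. Also, for fixed $\lambda\in(0,1)$ and large $m$,
$$\mathbb E\,e^{\lambda m(\theta_{r'}-\theta_r)}\le C_\lambda\Big(\frac{r'}{r}\cdot\frac{m-r+1}{m-r'+1}\Big)^{\lambda}\qquad(r<r').\tag{4}$$
Averaging over ranks, the ideal firm prices in (1) satisfy
$$\mathbb E\,e^{\lambda m(a_1-\min_i a_i)}=O(e^{\lambda\ell}),\qquad \mathbb E\,e^{\lambda m|a_1-a_2|}=O(1),\qquad \mathbb E\,e^{\lambda ma_1}=O(1)\ \text{ if }k>n.\tag{5}$$

The next claim shows that only small costs matter.

**Claim 6.** *Suppose that two cost matrices agree after truncation at $x$, and that the first satisfies $D_F+D_W+\min_{ij}c_{ij}<x$. Then they have the same core points.*

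*Proof.* Comparing with the smallest entry, every core point of the first matrix satisfies
$$a_i-v_j\le D_F+D_W+\min c\qquad\text{for all }i,j.\tag{6}$$
So its core lies in the open set where all $a_i-v_j<x$. On this set the two programs have the same feasible points. A local optimum of a linear program is global, so the first core is the intersection of the second with this open set. The first core is closed and the second is connected, so they are equal. ∎

*Proof of Theorem 1, part 1.* Let $x_n=(\log n)^2/m$. Replace each cost above $x_n$ by $x_n$ plus an independent exponential. The modified costs have hazard rate within $\varepsilon_n\to0$ of $1$. We treat these costs first.

Fix $B$. For the share laws in Claim 3, we have $Q_{\max}\le C_B\log n/m$ with probability $1-O(n^{-B})$. In (a) and (b) this follows from the beta marginals. In (c) we have $Q_{\max}\le1/k$ if $k>n$, and $Q_{\max}\le\max_jE_j/\Gamma_{n+1}$ otherwise. On this event, (2) changes $m$ times a price difference by a factor $1+o(1)$ and an additive $o(\log n)$.

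For the upper bound on $D_F$, take a union bound over the $n$ points of Claim 3(b). On the event above, the density $mQ_i$ is $O(\log n)$. By (5),
$$\mathbb P(mD_F>\Lambda+b\log n)\le n^{1+o(1)}e^{\lambda\ell}e^{-\lambda(\Lambda+b\log n)}+O(n^{1-B})=n^{1-\lambda-\lambda b+o(1)}+O(n^{1-B}).$$
Take $B$ large and let $\lambda\uparrow1$.

For the lower bound, use the firm-optimal point. Apply Claim 5(a) with $k+1$ and $m+1$ in place of $k$ and $m$. The ideal range, multiplied by $m$, has mean $\Lambda+O(1)$ and bounded variance. It contains an independent $\mathrm{Exp}(1)$ summand, coming from the last gap. So it is $\Lambda+O_P(1)$, and for every fixed $b'>0$ it exceeds $\Lambda+b'\log n$ with probability $\Omega(n^{-b'})$. Both assertions about $D_F$ follow.

If $k=0$, then $D_W$ has the law of $D_F$. If $k\ge1$, the lowest salary is always zero, so $D_W=\max_jv_j^{\max}$. Its ideal value is $\theta_m-\theta_k$. The upper bound follows from (4), and the lower bounds follow as before.

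Finally, the upper bounds show that the modified matrix satisfies the hypothesis of Claim 6 at $x_n$ with probability $1-O(n^{-B})$, for every $B$. All the conclusions therefore transfer to the original costs. ∎

We turn to the limit laws. **In Claims 7–10 the costs are $\mathrm{Exp}(1)$.** The proof of part 1 applies to these costs as well. We assume either that $k$ is fixed, in which case we put $\rho=0$, or that $k\to\infty$ and $k/m\to\rho\in[0,1]$.

The key step is that replacing one firm barely moves the firm prices, even at their lower extreme. Let $M'$ have $n-1$ firms and $m-1$ workers, and fix one of its firms $f$. Let $1$ and $2$ be two fresh firms, and let $Q^r$ be the shares at $a(M'+r)$. A star denotes the smallest share among the firms of $M'$.

**Claim 7.** *If $k$ is fixed, then $m(Q_f^1-Q_f^2)$, $m(Q_0^1-Q_0^2)$ and $m^2(Q_*^1-Q_*^2)$ tend to zero in $L^1$.*

*Proof.* Add both firms and one fresh worker to $M'$, and consider the firm prices of the enlarged market. Let $T$ be their tree and let $\gamma$ be the path in $T$ from $1$ to $2$. Let $\pi_x$ be the probability that $x\in\gamma$, conditional on the prices. Write $\pi_*$ for its value at the firm of $M'$ with the smallest share.

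*Step 1: reduction to the path.* We show that
$$\mathbb E|Q_l^1-Q_l^2|\le\tfrac2m\,\mathbb E\pi_l\qquad(l=f,0,*).\tag{7}$$
Give each firm of $M'+1+2$ one slot, and give option $0$ exactly $k$ slots. Let $\Phi_{l,l'}$ be the least cost of assigning the $m-1$ old workers when one slot of $l$ and one of $l'$ are removed. Put $\Phi_{1,1}=\Phi_{2,2}=\infty$. Consider the path of prices
$$p_l(\zeta)=\min(\Phi_{2,l},\ \Phi_{1,l}+\zeta),\qquad\zeta\in\mathbb R.$$
Its shares tend to $Q^1$ as $\zeta\to\infty$ and to $Q^2$ as $\zeta\to-\infty$.

For all but finitely many $\zeta$, Claim 2 shows that $p(\zeta)$ is the $\kappa$-price for the old workers together with one artificial worker. This worker has cost $0$ at firm $2$, cost $\zeta$ at firm $1$, and infinite cost elsewhere. Since $\kappa_1=\kappa_2=0$, the artificial worker is tied between $1$ and $2$. The ties of the old workers thus form two trees, one containing $1$ and the other containing $2$.

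Suppose that the fresh worker's demand switches at some $\zeta$. Almost surely $\zeta$ is not exceptional, and by the forest property her tie joins the two trees. Then $p(\zeta)$ is the $\kappa$-price of the enlarged market, and her edge lies on $\gamma$. This happens for at most one $\zeta$, because $p_2(\zeta)-p_1(\zeta)=\zeta$.

Given the old workers, the variation of $Q_l$ over any interval of $\zeta$ is at most the probability that the fresh worker makes a switch involving $l$ in that interval. Likewise, the total variation of $Q_*$ is at most the probability of a switch involving the firm whose share is smallest at that moment. At most two edges of $\gamma$ meet a given vertex, and the $m$ workers are exchangeable. This proves (7).

*Step 2: the law of the tree.* Given the prices, $T$ has probability proportional to the product of its edge weights, where
$$w_{xz}=\min(Q_x,Q_z)\quad\text{for two firms},\qquad w_{0z}=Q_0 .$$
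Indeed, fix the tree and the workers on its edges. The cost differences along the edges determine the prices with unit Jacobian. In the notation of Claim 4, a tie between the firms $x$ and $z$ has density $\int_{\max(p_x,p_z)}^{p_0}S=\min(Q_x,Q_z)$. A tie between $0$ and $z$ has density $S(p_0)=Q_0$. The untied workers contribute a factor that does not depend on the tree.

*Step 3: the path is short.* Condition on the prices. Let $x$ precede $z$ on $\gamma$, with $x$ and $z$ not adjacent, and let $y$ be the predecessor of $z$. Replace the edge $yz$ by $xz$. The new tree and $y$ determine $(T,x,z)$: the vertex $x$ is where the branch containing $y$ meets the new path, and $z$ is its successor. Hence
$$\mathbb E\sum_{(x,z)}\frac{w_{xz}}{w_{yz}}\le n+2 .$$
The same bound holds with $\gamma$ reversed. If $x,y,z$ are firms and $Q_x\ge Q_z$, the ratio is at least $1$. So all but at most $4|\gamma|$ pairs of vertices of $\gamma$ contribute at least $1$ in one of the two directions. By Jensen's inequality,
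$$\sum_z\pi_z\le C\sqrt n .\tag{8}$$
By symmetry, this already gives $\mathbb E\pi_f\to0$.

*Step 4: the path avoids the extreme vertices.* Let $q$ be the $\lceil n/4\rceil$-th smallest firm share. For large $n$, any set containing at least half of the options contains at least $n/5$ firms with share at least $q$. The total weight from an option $z$ to such a set is thus at least
$$W_z=\tfrac n5\min(Q_z,q)\quad(z\ne0),\qquad W_0=\tfrac n5Q_0 .$$

Suppose that $x$ is an interior vertex of $\gamma$. Root $T$ at $1$ or at $2$. For at least one of these two choices, the child $z$ of $x$ on $\gamma$ has a subtree containing at most half of the options. Given everything except the edge from $z$ to its parent, that parent is chosen outside the subtree with probability proportional to $w_{z\,\cdot}$. Therefore
$$\pi_x\le2\sum_{z\ne x}\pi_z\,w_{zx}/W_z\qquad(x\ne1,2).\tag{9}$$
By (8) and (9), $\pi_x\le C/\sqrt n$ for every firm $x$ of $M'$ with $Q_x\le q$.

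Put $H=\sum_{z\in M'}Q_*/Q_z$, where the sum runs over firms. The firm shares are proportional to independent exponentials, so
$$\mathbb EH\le n\,\mathbb E\min\big(1,\tfrac1{(n-2)E}\big)=O(\log n).$$
Also $Q_*/q\le5H/n$. Splitting the firms according to whether $Q_z\le q$, we obtain
$$\sum_{z\in M'}\frac{\pi_zQ_*}{\min(Q_z,q)}\le\frac{CH}{\sqrt n}.$$
Applying (9) again gives
$$\pi_0\le\frac{10Q_0}{n}\Big(\frac{CH}{\sqrt n\,Q_*}+\sum_{z=1,2}\frac1{\min(Q_z,q)}\Big),$$
$$n\pi_*\le10\Big(\pi_0+\frac{CH}{\sqrt n}+\sum_{z=1,2}\min\Big(1,\frac{Q_*}{\min(Q_z,q)}\Big)\Big).$$
In probability, $Q_1,Q_2,q$ and (if $k\ge1$) $Q_0$ are of order $1/n$, while $Q_*$ is of order $1/n^2$. Bounded convergence gives $\mathbb E\pi_0\to0$, and then $n\,\mathbb E\pi_*\to0$. The claim follows from (7). If $k=0$, all terms involving option $0$ are absent. ∎

For a fresh firm $r$, put $\delta_r=a_r-\min_ia_i$, evaluated at $a=a(M'+r)$. Define
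$$\chi(s)=\log\frac{\rho+(1-\rho)s}{1-s}\qquad(0<s<1).$$
Let $\nu$ be the law of $\chi$ at a uniform point. Its tail is $\bar\nu(x)=\min\big(1,(1-\rho+e^x)^{-1}\big)$. Put $V_\infty=-\log(\Gamma_{k+1}/(k+1))$ if $k$ is fixed, and $V_\infty=0$ if $k\to\infty$.

**Claim 8.** *We can write*
$$m\delta_r=\ell+V+X_r+o_P(1),$$
*where $V$ depends only on $M'$, $V\Rightarrow V_\infty$, and the conditional law of $X_r$ given $M'$ converges in probability to $\nu$. If $k\to\infty$, then also $\delta_r=Y_r(v^{\max}(M'))+o_P(1/m)$.*

*Proof.* In the proof of Claim 5(a), the first sum in (3) equals $\log(\Gamma_{r'}/\Gamma_r)$. For $t/n\to s\in(0,1)$, Chebyshev's inequality therefore gives
$$m(\theta_{k+t}-\theta_{k+1})=\log(m/\Gamma_{k+1})+\chi(s)+o_P(1).\tag{10}$$
The rank of $r$ is uniform, so $m\delta_r-\ell$ converges in law to $V_\infty$ plus an independent variable with law $\nu$.

Next consider a market with more workers than firms, and let $Y=Y_r(v^{\max})$. By Claim 3(c), $Y$ is the increase in $C$ caused by adding $r$. By the identity $S=A(\psi)$ in Claim 4 and the proof of Claim 5(b), $Y$ exceeds the $t$-th lowest salary of the employed with conditional probability $\Gamma_{n+1-t}/\Gamma_{n+1}$. This tends to $1-s$. Together with Claim 5(b) and (10), it shows that $mY$, minus a centering that depends only on the market, has conditional law converging in probability to $\nu$.

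If $k\to\infty$, then $\min_ia_i=\theta_{k+1}-\theta_k=o_P(1/m)$ and $a_r=Y_r(v^{\max}(M'))$. This gives the last assertion and the decomposition, apart from the law of $V$.

If $k$ is fixed, write $\delta_r=(a_r-a_f)+(a_f-\min_ia_i)$. By (1),
$$a_r-a_f=Y_r(v^{\max}(M'-f))+C(M'-f)-C(M'),$$
and the second paragraph applies to this term. For the other term, the rank of $f$ divided by $n$ is $1-e^{-mQ_f}+o_P(1)$, and $\Gamma_{k+1}/\Gamma_m=Q_0+n\min_iQ_i$. So (10) gives
$$m(a_f-\min_ia_i)=\log(e^{mQ_f}-1)-\log(Q_0+nQ_*)+o_P(1).$$
Both $mQ_f$ and $m(Q_0+nQ_*)$ converge in law to positive variables. By Claim 7, the right side changes by $o_P(1)$ when $r$ is replaced by an independent copy. It is therefore within $o_P(1)$ of its conditional median given $M'$. This again gives the decomposition.

In both cases $V$ is tight and asymptotically independent of $X_r$. Any subsequential limit of $V$ has the same convolution with $\nu$ as $V_\infty$ does. The characteristic function of $\nu$ is analytic, so its zeros are isolated. Hence $V\Rightarrow V_\infty$. ∎

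We now identify the firms that attain $D_F$. Fix $K>0$ and put
$$L=\log n+\log\log n,\qquad\tau=(L-K)/m .$$
Call a firm *weak* if its second-smallest cost exceeds $\tau$. Then
$$n\,\mathbb P(\text{firm }1\text{ is weak})=n\big(e^{-m\tau}+m(1-e^{-\tau})e^{-(m-1)\tau}\big)\to e^K.\tag{11}$$

**Claim 9.** *Fix $s\ge1$ and condition on firms $1,\dots,s$ being weak. Then*
$$(m\Delta_r-L+K-\ell)_{r\le s}\Rightarrow(V_\infty+X_r)_{r\le s},$$
*where the $X_r$ are i.i.d. with law $\nu$ and independent of $V_\infty$.*

*Proof.* With probability tending to one, each of these firms has exactly one cost below $\tau$, and these costs lie in distinct columns. Relabel them as $c_{rr}$. They are asymptotically uniform on $[0,\tau]$. In particular, with high probability $c_{rr}\le\tau-\omega/m$, where $\omega=\sqrt{\log n}$.

The other entries of these rows are $\tau+\tilde c_{rj}$, where the $\tilde c_{rj}$ are independent $\mathrm{Exp}(1)$. Let $M'$ be the market without the $s$ pairs. We regard each $\tilde c_r$ as a fresh firm for $M'$, and define $Y_r$ and $\delta_r$ accordingly. By Claim 8, it suffices to show that $\Delta_r=\tau+\delta_r+o_P(1/m)$.

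Let $\sigma_{ij}$ be the maximum of $a_i-v_j$ over the core of $M'$. We first show that
$$\sum_{i,j}\mathbb E(\sigma_{ij})_+^3=O(1/m).\tag{12}$$
By (5), Claim 3(b) and Cauchy–Schwarz, $m\Delta(i,l)_+$ has bounded moments of all orders for firms $i,l$. If $k>n$, so does $m\Delta(i,0)$, and (12) follows from $\sigma_{ij}\le\Delta(i,0)$.

If $k\le n$, let $l(j)$ be the cheapest firm in column $j$, so that $\sigma_{ij}\le\Delta(i,l(j))+c_{l(j)j}$. The last term has third moment $O(m^{-3})$. The number of $j$ with $l(j)=l$ is binomial with bounded second moment. Cauchy–Schwarz now gives (12).

The entries $c_{ir}$ and $\tilde c_{rj}$ are independent of $M'$. So the probability that $\sigma_{ij}>c_{ir}+\tilde c_{rj}+\omega/m$ for some $i,j\in M'$ and some $r\le s$ is at most
$$s\sum_{i,j}\mathbb E(\sigma_{ij}-\omega/m)_+^2\le\frac{sm}{\omega}\sum_{i,j}\mathbb E(\sigma_{ij})_+^3\to0 .$$

Outside this event, extend any core point $(a,v)$ of $M'$ by setting
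$$a_r=\tau+Y_r(v),\qquad v_r=a_r-c_{rr}\ge Y_r(v)+\omega/m .$$
The constraints between the new agents and $M'$ hold, and $v_r\ge0$ if $k\ge1$. For $r\ne r'$, the remaining constraint follows from $Y_r(v)-Y_{r'}(v)\le\tilde c_{rr'}$. With high probability this holds at all core points simultaneously, since the left side is at most $\min_{j\in M'}\tilde c_{rj}+D_W(M')=o_P(1)$.

The extension is feasible and tight on a matching, so it is a core point of $M$, and $\mu(r)=r$. Conversely, every core point of $M$ then restricts to a core point of $M'$ and satisfies $a_r\le\tau+Y_r(v)$. For a firm $l$ of $M'$, we conclude that
$$\Delta(r,l)=\tau+\max_{\text{core of }M'}(Y_r(v)-a_l)=\tau+C(M'+r-l)-C(M').$$
In the last equality, "$\le$" is weak duality, and equality is attained at $a(M'+r)$, as one sees by orienting its tree away from $r$. By (1), the maximum over $l\in M'$ is $\tau+\delta_r$, unless $r$ has the lowest price in $a(M'+r)$. That exception has probability $O(1/n)$.

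It remains to consider $l=r'\le s$. If $k$ is fixed, then with high probability $c_{ir'}<c_{r'r'}$ for some firm $i$ of $M'$. In that case $a_{r'}=c_{r'r'}+v_{r'}>a_i$ throughout the core, so $r'$ can be ignored. If $k\to\infty$, then $a_{r'}\ge0$, and Claim 8 gives
$$\Delta(r,r')\le\tau+Y_r(v^{\max}(M'))=\tau+\delta_r+o_P(1/m).\qquad∎$$

**Claim 10.** *For every fixed $x$,*
$$\lim_{K\to\infty}\limsup_{n\to\infty}\ \mathbb P\big(m\Delta_i>L+\ell+x\text{ for some firm }i\text{ that is not weak}\big)=0 .$$

*Proof.* Let $n'=\lfloor n/2\rfloor$. At $a=a(M-j)$, let $X_{ij}$ be $a_i$ minus the $n'$-th smallest price of the other firms.

By (5), Claim 3(b) and Cauchy–Schwarz, $m\Delta_1-\ell$ is bounded above in probability. Fix $\eta>0$. By Markov's inequality, there is a constant $K_1$ such that, with probability at least $1-\eta$, fewer than $n/4$ firms have $m\Delta_l>\ell+K_1$.

By Claim 3(b), at least $n/2$ firms $l$ satisfy $\Delta(i,l)\le X_{i\mu(i)}$. Moreover, $\Delta_i\le\Delta(i,l)+\Delta_l$. On the event just described, $m\Delta_i>L+\ell+x$ therefore implies
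$$mX_{i\mu(i)}>y,\qquad\text{where }y=L-K_2\text{ and }K_2=K_1-x.$$

We next estimate the tail of $X_{ij}$. Suppose that $i$ has rank $t>n'$. By Claim 5 and (3),
$$mX_{ij}\le\sum_{q=k+n'}^{k+t-1}\frac{\xi_q}{m-q}+R,\qquad R=\sum_{q=k+n'}^{m-1}\frac{\xi_q}q .$$
As $t$ varies, the first sum runs through the order statistics of $n-n'$ independent exponentials. We have $\mathbb ER\to\log\frac2{1+\rho}$, and Bernstein's inequality gives $\mathbb P(R>\mathbb ER+n^{-1/4})=o(n^{-2})$. Averaging over $t$,
$$\mathbb P(mX_{ij}>y)\le\frac{1+o(1)}{1+\rho}\,e^{-y}.\tag{13}$$

Let $\mathcal A_{ij}$ be the event that all costs of firm $i$ outside column $j$ exceed $\tau$. Adding a constant to row $i$ adds the same constant to $X_{ij}$. Put $z=K-K_2$. By memorylessness and (10),
$$\mathbb P(mX_{ij}>y,\ \mathcal A_{ij})=e^{-(m-1)\tau}\,\mathbb P(mX_{ij}>z)=(1+o(1))\frac{e^{-y}e^z}{1-\rho+(1+\rho)e^z}.$$
Subtracting this from (13) gives
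$$\mathbb P(mX_{ij}>y,\ \mathcal A_{ij}^c)\le e^{-y}(e^{-z}+o(1)).$$

If $i$ is not weak, then $\mathcal A_{ij}$ fails for every $j$. By (6) and part 1, with high probability all matched costs are at most $5\log n/m$. The entry $c_{ij}$ is independent of $X_{ij}$ and $\mathcal A_{ij}$. A union bound over $(i,j)$ therefore bounds the probability in the claim by
$$\eta+o(1)+nm\cdot\frac{5\log n}m\cdot e^{-y}(e^{-z}+o(1))=\eta+5e^{2K_2-K}+o(1).$$
Let $K\to\infty$ and then $\eta\to0$. ∎

*Proof of Theorem 1, parts 2 and 3.* We may assume that $\beta\le1$. The squared Hellinger distance between the laws of $\min(c_{ij},x_n)$ and $\min(E,x_n)$ is $O(x_n^{1+2\beta})$. Since $\beta>1/2$, we have $nm\,x_n^{1+2\beta}\to0$. The truncated matrix can thus be coupled to equal a truncated exponential matrix with high probability. By Claim 6 and part 1, we may take the costs to be exponential. In part 3, it suffices to consider subsequences along which $k/m$ converges.

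For $k\ge1$, Claim 5 shows that $mD_W$ has the law of $m(\theta_m-\theta_k)$. The two sums in (3) have the laws of $\log(\Gamma_m/\Gamma_k)$ and $\log(\Gamma_{n+1}/\Gamma_1)$. Up to constants and $o_P(1)$ terms, the first depends only on the indices $q<k+n/2$ and the second only on the remaining indices. They are therefore asymptotically independent, which proves the statements about $D_W$ for $k\geq1$.

For $D_F$, let $Z$ count the weak firms with $m\Delta_i>L+\ell+x$. By (11) and Claim 9, for every $s$,
$$\mathbb E\,[Z(Z-1)\cdots(Z-s+1)]\to\mathbb E\big[\big(e^K\bar\nu(K+x-V_\infty)\big)^s\big].$$
These are the factorial moments of a mixed Poisson variable with bounded intensity. Hence
$$\mathbb P(Z=0)\to\mathbb E\exp\big(-e^K\bar\nu(K+x-V_\infty)\big).$$
Let $K\to\infty$ and apply Claim 10:
$$\mathbb P(mD_F\le L+\ell+x)\to\mathbb E\exp(-e^{V_\infty-x})=\mathbb P(V_\infty-\log E\le x).$$
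Substituting the values of $\ell$ and $V_\infty$ proves the statements about $D_F$. For $k=0$, the statement about $D_W$ follows by symmetry. ∎

## 5 Applications

### 5.1 Balanced markets

The theorem identifies the threshold constant at the confidence level used by Hassidim and Romm.

**Corollary 11.** *Let $k=0$. The bound $\max(D_F,D_W)\le c\log n/(g(1)n)$ holds with probability $1-O(1/n)$ if $c>3$, and it does not if $c<3$. Under the Hölder condition of Theorem 1, for $D\in\{D_F,D_W\}$,*
$$\mathbb P\big(g(1)nD\le2\log n+\log\log n+x\big)\to\int_0^\infty\exp\big(-t-e^{-x}/t\big)\,dt .$$

*Proof.* Here $\Lambda=2\log n$, so the first statement follows from part 1. The integral equals $\mathbb P(E\,\Gamma_1\ge e^{-x})$, so the second follows from part 2. ∎

Under the Hölder condition, Claim 5 and the coupling above show that the profit range in the firm-optimal allocation is only $(2\log n+O_P(1))/(g(1)n)$. With high probability, that allocation is therefore not the most unequal one for firms.

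### 5.2 Unbalanced markets

If $k\ge1$, then $D_W$ is the highest salary that any worker can earn in the core.

**Corollary 12.** *If $1\le k\le n$ and $k=n^{\vartheta+o(1)}$, the highest core salary is $(2-\vartheta+o_P(1))\log n/(g(1)m)$.*

*Proof.* In this range $\Lambda=(2-\vartheta+o(1))\log n$. ∎

Under the Hölder condition, part 2 shows that a single extra worker removes the $\log\log n$ term from salary dispersion. Profit dispersion retains that term both for fixed $k$ and for $k\to\infty$.

## 6 Other distributions

Claim 2 requires no density. It therefore also gives a law of one price for bounded distributions outside the scope of Theorem 1.

**Proposition 13.** *Let $k=0$ and let $G$ be any atomless distribution on $[0,1]$. Put $J(x)=1-G(1-x)$ and $J^{-1}(y)=\sup\{x:J(x)\le y\}$. There is an absolute constant $C$ such that, with probability $1-O(1/n)$,*
$$\max(D_F,D_W)\le2J^{-1}(C\log n/n).$$
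*If $J(x)=\Theta(x^\eta)$ near $0$ for some $\eta>0$, then $D_F+D_W=\Theta((\log n/n)^{1/\eta})$ with high probability.*

*Proof.* Use the costs $1-\alpha_{ij}$ and consider one point from Claim 3(b). For a small absolute constant $\delta>0$, the following hold with probability $1-O(n^{-2})$: every share lies in $[n^{-4},C'\log n/n]$, and any $\lceil\delta n\rceil$ shares sum to at most $1/2$.

Let $y$ be the $\lceil\delta n\rceil$-th lowest price. A fresh chooser's best total cost is at least $y$ with probability at least $1/2$. So the cheapest option has share at least $J(y-p_{\min})/2$. The most expensive option must beat $\lceil\delta n\rceil$ options priced at most $y$, so its share is at most $\exp(-\delta nJ(p_{\max}-y))$. These two inequalities bound $p_{\max}-p_{\min}$. A union bound over the $n$ points, and symmetry between the two sides, give the upper bound.

By (6), $D_F+D_W$ is at least the largest row minimum minus the smallest entry. With high probability, this is at least $J^{-1}(\log n/(2n))-J^{-1}(1/n)$. ∎

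For exponentially distributed productivities, Hassidim and Romm (2014, Section 7) conjectured that the firm-optimal wage bill in a balanced market is $\Theta(n\log\log n)$.

**Proposition 14.** *If $k=0$ and the $\alpha_{ij}$ are $\mathrm{Exp}(1)$, the firm-optimal salaries sum to $n\log\log n+O_P(n)$.*

*Proof.* Let workers choose between the payoffs $\alpha_{ij}-u_i$ and $0$. As in Claim 3(a), the firm-optimal profits form the $0$-price, so $(Q_0,\dots,Q_n)$ is uniform on the simplex.

Put $z_i=e^{-u_i}$ and $\sigma=\sum_iz_i$. A fresh worker finds each firm $i$ acceptable with probability $z_i$, independently. By memorylessness, she chooses uniformly among the acceptable firms. Thus
$$Q_0=\prod_i(1-z_i),\qquad \frac{z_i}{1+\sigma}\le Q_i=z_i\int_0^1\prod_{l\ne i}(1-z_lt)\,dt\le\frac{z_i}{\sigma-z_i},$$
where the lower bound is Jensen's inequality.

We have $\sigma\le-\log Q_0=\log n+O_P(1)$ and $\max_iQ_i=O_P(\log n/n)$, so $\max_iz_i\to0$ in probability. It follows that $\sigma=(1+o_P(1))\log n$, and that $z_i=(1+o_P(1))Q_i\log n$ uniformly in $i$. Hence
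$$\sum_iu_i=n\log n-n\log\log n+O_P(n).$$
The total surplus lies between the value of the row-by-row greedy matching and the sum of the row maxima. Both are $n\log n+O_P(n)$. Subtracting the profits gives the result. ∎

## 7 Conclusion

For a density that is continuous and positive at the top of its support, Theorem 1 gives the first-order size of dispersion over the whole core at every imbalance. Under a Hölder condition, it also gives the fluctuations.

Several questions remain. The Hölder condition enters only through the coupling with exponential costs, and we have not determined the weakest assumption under which the limit laws hold. We have treated $D_F$ and $D_W$ separately, so their joint law is open. Finally, Claim 2 allows the productivities of a single worker to be correlated across firms. Sharp results for such markets would require replacements for Claims 4 and 7.
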